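# Honest and adaptive credible balls for high-dimensional Bayesian DAG models

Claude

*Autonomous unpublished manuscript*

**Abstract.** DAG-Wishart posteriors are known to select the true graph when all of its edges are strong. We ask whether a posterior for a Gaussian directed acyclic graph (DAG) model can report its own error correctly with no assumption on edge strength or sparsity. Suppose that $p/n\to\infty$, $\log p=o(n)$, and the eigenvalues of the precision matrix lie in a fixed known interval. We add a Wishart layer with unknown degrees of freedom to a hierarchical DAG-Wishart prior. The resulting Frobenius credible balls, enlarged by a constant factor, have coverage tending to one uniformly over all such matrices, dense ones included. Their squared radius is of the order of the oracle rate. In particular it is $O((p+s)\log p/n)$ if the truth has $s$ edges in some unknown ordering. We prove this when the marginal likelihood is raised to a small fixed power, and then for the ordinary posterior under a prior drawn at random before the data are seen. The proof uses the fact that the data, conditioned on a draw from the fractional posterior, are strongly log-concave.

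## 1. Introduction

When there are many more variables than observations, a covariance matrix can be estimated only by exploiting structure. A popular choice is sparsity in the Cholesky factor of the precision matrix $\Omega$, which defines a Gaussian DAG model. The assumed structure may hold only approximately, and weak edges will be missed. An estimate should therefore come with an error statement that remains valid in these cases.

Ben-David et al. [4] introduced the conjugate DAG-Wishart priors. Cao, Khare and Ghosh [7] combined them with independent edge indicators and proved graph selection consistency, given a known ordering and a lower bound on the edge weights. Lee, Lee and Lin [13] weakened these conditions and obtained minimax contraction rates for a fractional posterior. Section 7.3 of [7] identifies the accuracy of posterior uncertainty quantification as a central issue. Contraction rates do not settle it, since a posterior may be much narrower than its distance from the truth. Two properties of a credible ball are needed: (a) *honesty*, or frequentist coverage uniformly over the parameter space, and (b) *adaptivity*, or a radius as small as the unknown sparsity permits.

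On the frequentist side, honest intervals for single entries of $\Omega$ are available when its rows have $o(\sqrt n/\log p)$ nonzero entries [11]. For the whole parameter the outlook seems poor. A DAG model is a system of $p$ sparse regressions, and Nickl and van de Geer [17] showed that (a) and (b) are incompatible in sparse regression. There, a ball that is honest for dense signals cannot have squared radius of smaller order than $n^{-1/2}$.

On the Bayesian side, coverage theorems for adaptive posteriors usually exclude difficult parameters through a polished tail or excessive bias condition [3, 9, 19, 21]. Hierarchical Bayes can fail even where honest adaptive balls exist [22]. Priors that force coverage have been obtained by fixed point arguments [16]. We know of no result giving both (a) and (b) for Gaussian graphical models with $p\gg n$.

In this paper we obtain both in the Frobenius norm, for precision matrices with bounded eigenvalues. Theorem 4.1 shows that, at every such matrix, the error and the spread of a fractional posterior are governed by the same oracle rate. Theorem 4.2 proves this for an ordinary posterior. Honesty and adaptivity follow after enlargement by a constant (Corollary 4.3). For a graph of bounded degree, the squared radius per variable is $O(\log p/n)$. By contrast, credible balls for the model of [7] can be too small by a factor of order $n^{1/4}$ (Theorem 7.1).

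Adaptation is possible because the $p$ regressions can be checked together. A covariance matrix can be tested at squared Frobenius distance $p/n$ [6], which is already the cost of estimating its diagonal. The link between testing rates and adaptive confidence sets is well known [18], and a similar coincidence of rates occurs for low rank matrices [8]. Those constructions estimate the error on held-out data. A posterior must fit the graph and assess the fit with the same data, and controlling this reuse is our main task.

Several ingredients have precedents. Wishart priors with a structured center and unknown degrees of freedom go back at least to Chen [10]. Our measure of misfit is a variant of the statistics in [12], and Lemma 5.5 follows the usual argument for fractional posteriors [5]. Conditioning on a randomized selection is familiar from selective inference [24], and integration by parts with two posterior draws from spin glass theory [23]. The prior of Theorem 4.2 was suggested by the invariance of power-law point processes under reweighting [20] and by the Poisson functional representation [14].

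Section 2 collects background, Section 3 specifies the model, and Section 4 states the main results. Sections 5 and 6 contain the proofs. Section 7 compares the results with the model of [7] and with minimax rates.

## 2. Preliminaries

We write $\|A\|$ and $\|A\|_F$ for the spectral and Frobenius norms, and $\langle A,B\rangle=\operatorname{tr}(A^TB)$. The traceless part of an $n\times n$ matrix is $A^\circ=A-(\operatorname{tr}A/n)I$. All balls are Frobenius balls.

### 2.1 Gaussian DAG models

Let $\mathscr D$ be a DAG on $\{1,\dots,p\}$ with $|\mathscr D|$ edges and parent sets $pa_i$. No ordering is fixed in advance. A precision matrix is *Markov to* $\mathscr D$ if it equals $LD^{-1}L^T$, where $D$ is positive diagonal, $L_{ii}=1$, and $L_{ji}=0$ for $j\notin pa_i\cup\{i\}$.

Fix $\epsilon_0\in(0,1)$. Let $\Theta$ be the set of symmetric $p\times p$ matrices with eigenvalues in $[\epsilon_0,\epsilon_0^{-1}]$, and let $\Theta_{\mathscr D}$ consist of its members that are Markov to $\mathscr D$. The rows of the $n\times p$ data matrix $Y$ are independent $N_p(0,\Omega^{-1})$ vectors, and $f_\Omega(Y)$ is the likelihood. The true precision matrix is $\Omega_0$, with probability $\bar P$ and expectation $\bar E$.

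### 2.2 DAG-Wishart distribution

We use the DAG-Wishart distribution with identity scale matrix and shape parameters $|pa_i|+10$, as in the experiments of [7]. Under this distribution the variables $1/D_{ii}$ are independent Gamma with shape $4$ and rate $1/2$. Given $D$, the free entries $L_{ji}$ are independent $N(0,D_{ii})$. We write $W_p(k,V)$ for the ordinary Wishart distribution, which has mean $kV$.

### 2.3 A moment inequality

Let $X$ have a density proportional to $e^{-V}$ on a Euclidean space, with $\nabla^2V\succeq I/2$. By the Bakry–Émery criterion [2] and the moment bound of Aida and Stroock [1], every integrable, locally Lipschitz $g$ satisfies

$$
\|g(X)-Eg(X)\|_{L^k}\le C\sqrt k\,\big\|\,|\nabla g(X)|\,\big\|_{L^k},\qquad k\ge2, \tag{2.1}
$$

where $C$ is universal.

## 3. Model specification

Put $\kappa(\mathscr D)=(p+|\mathscr D|)\log p/n$. The hierarchical prior has four steps.

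1. Draw a uniformly random ordering. Form $\mathscr D$ by including each compatible edge independently with probability $p^{-3}$.
2. Given $\mathscr D$, draw $\Psi=LD^{-1}L^T$ from the DAG-Wishart distribution, conditioned to lie within Frobenius distance $p^{-2}$ of $\Theta_{\mathscr D}$.
3. Draw $(\tau,w)$ uniformly from the finite set $\Lambda_{\mathscr D}$ of pairs satisfying
$$
\tau\in\{e^{j/p}:j\in\mathbb Z\}\cap[\epsilon_0^2/5,\,5/\epsilon_0^2],\qquad w\in\{2^{-j}:j\ge1\},\qquad pw\ge\min\{p/2,\kappa(\mathscr D)\}.
$$
4. Put $\Xi=\tau\Psi$ and $\nu=p(1-w)/w$, and draw $\Omega\sim W_p(\nu+p-n,\ \Xi/\nu)$.

Steps 1 and 2 are a version of the prior of [7]. We write $\Pi_0$ for the law of $\xi=(\mathscr D,\Psi)$. Step 4 moves $\Omega$ a squared distance of order $pw$ away from the sparse matrix $\Xi$.

Let $\theta=(\xi,\tau,w)$ and $G=Y\Xi Y^T$. By conjugacy,

$$
\Omega\mid\theta,Y\ \sim\ W_p\big(\nu+p,\ (\nu\Xi^{-1}+Y^TY)^{-1}\big). \tag{3.1}
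$$

After cancellation of common gamma factors, the marginal likelihood of $\theta$ is

$$
m_\theta(Y)=(\pi\nu)^{-np/2}(\det\Xi)^{n/2}\det(I+G/\nu)^{-(\nu+p)/2}\prod_{j=0}^{n-1}\frac{\Gamma((\nu+p-j)/2)}{\Gamma((\nu-j)/2)}. \tag{3.2}
$$

Fix $\gamma\in(0,1/2]$. We consider two posteriors for $\Omega$.

**The fractional posterior** draws $\theta$ with density proportional to $m_\theta(Y)^\gamma$ relative to its prior, and then draws $\Omega$ from (3.1).

**The ordinary posterior** uses the following prior. Before seeing the data, draw an independent sequence $\xi_1,\xi_2,\dots$ from $\Pi_0$ and keep it fixed. Replace Steps 1 and 2 by choosing $\xi_j$ with probability proportional to $j^{-1/\gamma}$. This gives a proper prior on $\Omega$, a countable mixture of Wishart distributions, which is updated by Bayes' rule with the full likelihood.

## 4. Coverage and adaptation: main results

**Assumption 1.** $\Omega_0\in\Theta$, where $\epsilon_0$ is fixed.

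This is the only condition on the truth. No sparsity, ordering or minimal signal size is assumed.

**Assumption 2.** As $n\to\infty$, $p/n\to\infty$ and $\log p/n\to0$.

Thus $p$ may grow at any sub-exponential rate. The squared diameter of $\Theta$ is of order $p$, so squared errors should be compared with $p$. On $\Theta$, the quantity $\|\Omega-\Omega_0\|_F^2/p$ is equivalent to the Kullback–Leibler divergence per variable.

Define the oracle rate

$$
\rho(\Omega_0)=\min_{\mathscr D}\ \min_{\Psi\in\Theta_{\mathscr D},\ \tau>0}\big\{\|\tau\Psi-\Omega_0\|_F^2+\kappa(\mathscr D)\big\}, \tag{4.1}
$$

where $\mathscr D$ ranges over all DAGs. If $\Omega_0$ is Markov to a DAG with $s$ edges, then $\rho(\Omega_0)\le(p+s)\log p/n$.

**Theorem 4.1 (Error and spread of the fractional posterior).** There is $\gamma_0>0$, depending only on $\epsilon_0$, with the following property. For each fixed $\gamma\le\gamma_0$ there are constants $0<c_*<C_*$, depending only on $\epsilon_0$ and $\gamma$, such that under Assumptions 1 and 2 the fractional posterior satisfies

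$$
\sup_{\Omega_0\in\Theta}\bar E\,\Pi\big(\|\Omega-\Omega_0\|_F^2>C_*\rho(\Omega_0)\mid Y\big)\to0, \tag{4.2}
$$

$$
\sup_{\Omega_0\in\Theta}\bar E\,\sup_{A}\Pi\big(\|\Omega-A\|_F^2\le c_*\rho(\Omega_0)\mid Y\big)\to0. \tag{4.3}
$$

The inner supremum is over all $p\times p$ matrices.

Statement (4.2) is a contraction rate. The main content is (4.3), which says that the posterior is never much more concentrated than that rate, around any center.

**Theorem 4.2 (Error and spread of the ordinary posterior).** Fix $\gamma\le\gamma_0$. Under Assumptions 1 and 2 there are sets $\mathcal X_n$ of sequences $(\xi_j)$, with probability tending to one, such that the ordinary posterior satisfies (4.2) and (4.3) uniformly over $(\xi_j)\in\mathcal X_n$. The constants may differ from those in Theorem 4.1.

The sets $\mathcal X_n$ do not depend on $\Omega_0$. One draw of the prior therefore serves all true matrices at once.

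**Corollary 4.3 (Honest adaptive credible balls).** Fix $\beta\in(0,1)$ and put $K=1+\sqrt{C_*/c_*}$. In the setting of either theorem, the following hold with $\bar P$-probability tending to one, uniformly over $\Theta$.

(a) Every ball of posterior mass at least $1-\beta$ contains $\Omega_0$ once its radius is multiplied by $K$.

(b) The smallest such ball has squared radius between $c_*\rho(\Omega_0)$ and $C_*\rho(\Omega_0)$.

*Proof.* Write $\rho=\rho(\Omega_0)$. By (4.3), such a ball has radius $\hat r\ge\sqrt{c_*\rho}$. By (4.2), it meets the ball of radius $\sqrt{C_*\rho}$ around $\Omega_0$, which itself has mass at least $1-\beta$. Its center is therefore within $\hat r+\sqrt{C_*\rho}\le K\hat r$ of $\Omega_0$. ∎

## 5. Proof of Theorem 4.1

For use in Section 6, we allow $\Pi_0$ to be replaced by any finite measure $\mu$ with the same support such that

$$
\mu\ge\Pi_0,\qquad \int p^{|\mathscr D|/2}\,d\mu\le e^p. \tag{5.1}
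$$

The measure $\Pi_0$ qualifies, since $\int p^{|\mathscr D|}d\Pi_0\le(1+p^{-2})^{p^2/2}\le2$. Extend $\mu$ to $\theta$ by Step 3, and put $M=\int m_\theta^\gamma\,d\mu$. Under $\mathbb P$, the data have law $\bar P$, and $\theta,\theta'$ are conditionally independent draws from $m_\theta^\gamma\,d\mu/M$. Primed quantities refer to $\theta'$.

A sequence is *negligible* if it is $o(p^{-k})$ for every $k$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability, uniformly in $\Omega_0$ and $\mu$. **The constants $c,C$, and those implicit in $O(\cdot)$, depend only on $\epsilon_0$ and not on $\gamma$.** Inequalities are asserted for large $n$. The threshold for $n$ and the $o(\cdot)$ terms may depend on $\gamma$.

Put $r=\min\{n,(\log p)^{3/2}\}$. Then $e^{-r}$ is negligible. Since $w\ge\log p/n$, we have $r=o(n^2w^2)$ and $|\Lambda_{\mathscr D}|\le p^2$.

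Let $\rho_\gamma$ be (4.1) with $\kappa$ replaced by $\kappa/\gamma$. Then

$$
\rho\le\rho_\gamma\le\rho/\gamma,\qquad \frac{p\log p}{\gamma n}\le\rho_\gamma\le Cp. \tag{5.2}
$$

The following proposition is the core of the proof.

**Proposition 5.1.** If $\gamma\le\gamma_0(\epsilon_0)$, then w.o.p.

$$
\|\Xi-\Omega_0\|_F^2\le C\rho_\gamma,\qquad c\gamma\rho_\gamma\le pw\le C\rho_\gamma,\qquad \|G\|\le2p. \tag{5.3}
$$

We establish it through five lemmas. Write

$$
Z=Y\Omega_0^{1/2},\qquad B=\Omega_0^{-1/2}\Xi\,\Omega_0^{-1/2},\qquad \Delta=B-I .
$$

The entries of $Z$ are independent standard normal variables, and $G=ZBZ^T$. The eigenvalues of $B$ lie in $[c,C]$, and $\|\Delta\|_F$ is equivalent to $\|\Xi-\Omega_0\|_F$.

### 5.1 The data given a posterior draw

**Lemma 5.2.** Let $\gamma$ be small enough, depending on $\epsilon_0$. Conditionally on $(\theta,\theta')$, the law of $Z$ satisfies the hypothesis of (2.1). If $A$ is a symmetric matrix depending only on $(\theta,\theta')$, then

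$$
\|Z\|\le C\sqrt p,\qquad \|ZA\|_F\le C\sqrt n\,\|A\|_F, \tag{5.4}
$$

$$
\|(ZAZ^T)^\circ\|_F\le Cn\|A\|_F,\qquad \|(ZAZ^T)^\circ\|\le C\sqrt{np}\,\|A\|. \tag{5.5}
$$

These bounds hold for the conditional $L^{2n}$ norms of the left sides, and hence w.o.p. The same is true when we condition on $\theta$ alone, or on nothing.

*Proof.* The function $h(X)=\frac12\log\det(I+XX^T)$ has gradient $RX$, where $R=(I+XX^T)^{-1}$. The derivative of this gradient in direction $H$ is

$$
RH-RHX^TRX-RXH^TRX,
$$

which has Frobenius norm at most $3\|H\|_F$. Up to an additive constant, $\log m_\theta=-(\nu+p)h(ZB^{1/2}/\sqrt\nu)$. Since $\nu\ge p$, it follows that $\|\nabla_Z^2\log m_\theta\|\le6\|B\|\le C_0$ for all $Z$ and $\theta$.

The Hessian of $\log M$ is the posterior mean of $\gamma\nabla^2\log m_\theta$ plus a covariance matrix. It is therefore at least $-\gamma C_0I$. The conditional density of $Z$ is proportional to $e^{-V}$, where

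$$
V=\tfrac12\|Z\|_F^2-\gamma\log m_\theta-\gamma\log m_{\theta'}+2\log M .
$$

Hence $\nabla^2V\succeq(1-4\gamma C_0)I\succeq I/2$ for $\gamma\le1/(8C_0)$.

The function $V$ is invariant under $Z\mapsto OZ$ for every orthogonal $O$. Thus $Z$ and $(ZAZ^T)^\circ$ have conditional mean zero. We now apply (2.1), with all moments conditional.

For unit vectors $u,v$, the $L^{2p}$ norm of $u^TZv$ is at most $C\sqrt p$. Maximizing over $1/4$-nets, with at most $9^{n+p}$ pairs, proves the first bound.

Applying (2.1) with $k=2$ to each entry of $ZA$ gives $E\|ZA\|_F^2\le Cn\|A\|_F^2$. As $\|ZA\|_F$ is $\|A\|$-Lipschitz, (2.1) with $k=2n$ proves the second bound.

Let $(H_a)$ be an orthonormal basis of the traceless symmetric $n\times n$ matrices. The gradient of $\langle H_a,ZAZ^T\rangle$ is $2H_aZA$, and $\sum_aH_a^2\preceq nI$. Therefore

$$
E\|(ZAZ^T)^\circ\|_F^2\le Cn\,E\|ZA\|_F^2\le Cn^2\|A\|_F^2 .
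$$

The gradient of $\|(ZAZ^T)^\circ\|_F$ has norm at most $2\|ZA\|_F$, so (2.1) with $k=2n$ proves the third bound.

For a unit vector $u$, the variable $u^T(ZAZ^T)^\circ u$ is centered, and its gradient has norm at most $2\|Z\|\|A\|$. Its $L^{2n}$ norm is thus at most $C\sqrt{np}\|A\|$. A net of size $9^n$ proves the last bound.

Markov's inequality turns each moment bound into a bound with failure probability $e^{-2n}$, which is negligible. The other conditionings are handled in the same way. ∎

We measure the misfit of $\Xi$ by

$$
T=\frac{\|G^\circ\|_F^2}{N}-\frac2n\operatorname{tr}G+p,\qquad N=n(n+1)-2 .
$$

Let $T_0$ be the same expression with $G$ replaced by $ZZ^T$. Then $\bar ET_0=0$. With $Q=(Z\Delta Z^T)^\circ$, we have

$$
N(T-T_0)=2\langle Q,(ZZ^T)^\circ\rangle+\|Q\|_F^2-\frac{2N}n\operatorname{tr}(Z\Delta Z^T). \tag{5.6}
$$

**Lemma 5.3.** W.o.p.,

$$
|T_0|+|T-\mathbb E[T\mid\theta]|\le C\sqrt r\,p/n,\qquad |T|\le C\sqrt p\,\|\Delta\|_F+C\sqrt r\,p/n .
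$$

*Proof.* The gradient of $NT$ in $Z$ is $4G^\circ ZB-4(N/n)ZB$. By Lemma 5.2 and the Cauchy–Schwarz inequality, its conditional $L^r$ norm is at most $Cnp$. Apply (2.1) with $k=r$ and Markov's inequality. The same argument without conditioning bounds $T_0$. The second assertion follows from (5.4)–(5.6), using $|\operatorname{tr}(Z\Delta Z^T)|\le\|Z\|_F\|Z\Delta\|_F$ and $\|\Delta\|_F\le C\sqrt p$. ∎

### 5.2 The posterior of $(\tau,w)$

**Lemma 5.4.** W.o.p., $\|G-pI\|\le C\sqrt{np}$ and

$$
\min\{p/2,\,T/5\}\le pw\le\max\{2\kappa(\mathscr D),\,4T\},\qquad \log\frac{m_\theta}{f_\Xi}\le\frac{NT^2}{4p^2}. \tag{5.7}
$$

*Proof.* Since $|\Lambda_{\mathscr D}|\le p^2$, the following holds except with probability $p^2e^{-r}$:

$$
\text{no choice of }(\tau,w)\in\Lambda_{\mathscr D}\text{ increases }\log m_\theta\text{ by more than }r/\gamma=o(n^2w^2). \tag{5.8}
$$

Write the eigenvalues of $G$ as $p(1+y_k)$. Formula (3.2) becomes

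$$
\log m_\theta=\frac n2\log\det\Xi-\frac p{2w}\sum_{k=1}^n\log(1+wy_k)+a(w), \tag{5.9}
$$

where $a(w)=b(\nu+p)-b(\nu)-\frac{np}2\log\pi$ and

$$
b(x)=\sum_{j=0}^{n-1}\log\Gamma\Big(\frac{x-j}2\Big)-\frac{nx}2\log x .
$$

The expansion $(\log\Gamma)''(x)=x^{-1}+\frac12x^{-2}+O(x^{-3})$ gives $b''(x)=\frac{n(n+1)}{4x^2}(1+O(n/x))$ for $x\ge p$. Integrating over $[\nu,\nu+p]$ and using $d\nu/dw=-p/w^2$, we obtain

$$
a'(w)=-\frac{n(n+1)}{4(1-w)}\big(1+O(wn/p)\big),\qquad 0<w\le\tfrac12. \tag{5.10}
$$

*The scale $\tau$.* Let $t=\operatorname{tr}G/(np)$ and $u=\log t$. W.o.p. $\|Z\|_F^2/(np)\in[1/2,2]$, so that $t/\tau\in[\epsilon_0^2/4,4/\epsilon_0^2]$. As $\tau$ varies over its grid, $u$ therefore stays bounded and takes a value in $[-1/p,1/p]$.

Write $1+y_k=t(1+h_k)$. The $h_k$ sum to zero and do not depend on $\tau$. By (5.5), $\max_k|h_k|\le C\sqrt{n/p}$ w.o.p. As a function of $u$, (5.9) equals a constant plus

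$$
\varphi(u)=\frac{np}2u-\frac p{2w}\sum_k\log\big(1-w+we^u(1+h_k)\big).
$$

On the bounded range of $u$ we have $cnp\le-\varphi''\le Cnp$. Moreover,

$$
\varphi'(0)=-\frac{p(1-w)}2\sum_k\frac{h_k}{1+wh_k}=O(wn^2).
$$

Comparing with the grid point nearest zero and using (5.8) gives $npu^2\le C(w^2n^3/p+r/\gamma)$. Hence

$$
|t-1|=o\big(w\sqrt{n/p}\big). \tag{5.11}
$$

In particular $\max_k|y_k|\le C\sqrt{n/p}$, which is the first assertion.

*The weight $w$.* By the definition of $T$ and (5.11),

$$
p\sum_ky_k^2=N(T/p+2t-1)+np(t-1)^2=N(T/p+1)+o(n^2w).
$$

Let $\ell(v)$ be (5.9) with $v$ in place of $w$ and $\Xi$ fixed. Then $\ell(0+)=\log f_\Xi$. The derivative of $-v^{-1}\log(1+vy)$ in $v$ is $\frac12y^2(1+O(v|y|))$ for $|y|\le1/2$. Together with (5.10), this shows that, uniformly for $0<v\le\min\{2w,1/2\}$,

$$
\ell'(v)=\frac N4\Big(\frac Tp-\frac v{1-v}\Big)+o(n^2w). \tag{5.12}
$$

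If $w\le1/4$ and $T\ge5pw$, then $\ell(2w)-\ell(w)\ge cn^2w^2$. If $pw\ge2\kappa(\mathscr D)$ and $T\le pw/4$, then $w/2$ is allowed in Step 3 and $\ell(w/2)-\ell(w)\ge cn^2w^2$. Both conclusions contradict (5.8), which proves the bounds on $pw$. Finally, integrating (5.12) gives

$$
\ell(w)-\ell(0+)\le\frac N4\Big(\frac{wT}p-\frac{w^2}4\Big)\le\frac{NT^2}{4p^2}. \qquad ∎
$$

### 5.3 Contraction of the sparse center

**Lemma 5.5.** W.o.p., $c\rho_\gamma\le\|\Delta\|_F^2+\kappa(\mathscr D)/\gamma\le C\rho_\gamma$.

*Proof.* The lower bound always holds, by the definition of $\rho_\gamma$ and because $\Psi$ is within $p^{-2}$ of $\Theta_{\mathscr D}$.

For the upper bound, let $(\mathscr D^*,\Psi^*,\tau^*)$ attain $\rho_\gamma$, and put $\kappa^*=\kappa(\mathscr D^*)$. Then $\tau^*=\langle\Psi^*,\Omega_0\rangle/\|\Psi^*\|_F^2$ lies in $[\epsilon_0^2,\epsilon_0^{-2}]$. Round it to the grid. This moves $\Xi^*=\tau^*\Psi^*$ by $O(p^{-1/2})$, so the corresponding $\Delta^*$ satisfies $\|\Delta^*\|_F^2+\kappa^*/\gamma\le C\rho_\gamma$.

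Let $\mathcal N$ be the set of $\theta$ with graph $\mathscr D^*$, scale $\tau^*$, the smallest allowed $w$, and $\|\Psi-\Psi^*\|_F\le p^{-2}$. The Cholesky parameters $L$, $D$, $D^{-1}$ of $\Psi^*$ have bounded spectral norm. The condition on $\Psi$ is therefore met if each free coordinate is within $p^{-4}$ of its value at $\Psi^*$. The graph $\mathscr D^*$ has prior probability at least $p^{-3|\mathscr D^*|}/(2\,p!)$. It follows that $\mu(\mathcal N)\ge e^{-Cn\kappa^*}$.

On $\mathcal N$ we have $w\le2\kappa^*/p$. Using $\log(1+x)\le x$ in (5.9), together with (5.10), we get

$$
\log m_\theta\ge\log f_\Xi-Cn^2w\ge\log f_{\Xi^*}-Cn\kappa^*
$$

whenever $\|Z\|_F^2\le2np$. The variable $\log(f_{\Xi^*}/f_{\Omega_0})$ has mean at least $-Cn\|\Delta^*\|_F^2$ and gradient $-Z\Delta^*$. By (2.1) and (5.4), it is at least $-C(n\|\Delta^*\|_F^2+r)$ w.o.p. Hence

$$
M/f_{\Omega_0}^\gamma\ge e^{-C\gamma n\rho_\gamma}\quad\text{w.o.p.} \tag{5.13}
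$$

For fixed $\theta$, let $b_j$ be the eigenvalues of $B$. Strong concavity of the logarithm on bounded intervals gives

$$
\bar E(f_\Xi/f_{\Omega_0})^\gamma=\prod_j\Big(\frac{b_j^\gamma}{1-\gamma+\gamma b_j}\Big)^{n/2}\le e^{-c_1\gamma n\|\Delta\|_F^2},
$$

where $c_1$ depends only on $\epsilon_0$. By (5.1),

$$
\mathbb E\Big[\frac M{f_{\Omega_0}^\gamma}\Big(\frac{f_\Xi}{m_\theta}\Big)^\gamma e^{c_1\gamma n\|\Delta\|_F^2}\,p^{|\mathscr D|/2}\Big]\le e^p .
$$

The variable in brackets is thus at most $e^{2p}$ w.o.p. Combining this with (5.13) and (5.2) yields

$$
c_1\gamma n\|\Delta\|_F^2+\tfrac12|\mathscr D|\log p\le C\gamma n\rho_\gamma+\gamma\log(m_\theta/f_\Xi).
$$

By Lemmas 5.3 and 5.4, the last term is at most $C\gamma(n^2\|\Delta\|_F^2/p+r)$. Its first part can be absorbed on the left because $n/p\to0$. Dividing by $\gamma n$ completes the proof. ∎

### 5.4 The misfit statistic at a posterior draw

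For a fixed $\Xi$, the statistic $T$ is unbiased for $\|\Delta\|_F^2$. We now show that drawing $\Xi$ from the posterior changes this by only a small multiple of $\rho_\gamma$.

**Lemma 5.6.** W.o.p., $\big|T-\|\Delta\|_F^2\big|\le C\gamma\rho_\gamma$.

*Proof.* Fix $\theta$, and let $A$ be symmetric. Differentiating entry by entry in $Z$ gives

$$
\operatorname{div}(Z\Delta Z^TZA)=(n+1)\operatorname{tr}(Z\Delta AZ^T)+\operatorname{tr}(Z\Delta Z^T)\operatorname{tr}A,
$$

$$
\operatorname{div}\big(\operatorname{tr}(Z\Delta Z^T)\,ZA\big)=2\operatorname{tr}(Z\Delta AZ^T)+n\operatorname{tr}(Z\Delta Z^T)\operatorname{tr}A .
$$

Therefore $\operatorname{div}(QZA)=(N/n)\operatorname{tr}(Z\Delta AZ^T)$. Define

$$
F=QZ(2I+\Delta)+(N/n)Z\Delta^2 .
$$

Comparison with (5.6) gives the identity

$$
\langle F,Z\rangle-\operatorname{div}F=N\big(T-T_0-\|\Delta\|_F^2\big). \tag{5.14}
$$

By (3.2), $-\nabla_Z\log m_\theta=Z+R_\theta$, where

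$$
R_\theta=Z\Delta+H_\theta ZB,\qquad H_\theta=(pI-G)(\nu I+G)^{-1}.
$$

The negative log density of $Z$ given $\theta$ thus has gradient $Z+\gamma(R_\theta-\mathbb E[R_{\theta'}\mid Z])$. This density has Gaussian tails and $F$ is a polynomial, so we may integrate (5.14) by parts:

$$
N\,\mathbb E\big[T-T_0-\|\Delta\|_F^2\mid\theta\big]=-\gamma\,\mathbb E[X\mid\theta],\qquad X=\langle F,R_\theta-R_{\theta'}\rangle. \tag{5.15}
$$

We claim that $|X|\le Cn^2\rho_\gamma$ w.o.p. We bound $\langle F,R_{\theta'}\rangle$; the term with $R_\theta$ is treated identically. Let $A$ be the symmetric part of $(2I+\Delta)\Delta'$. Since $Q$ is symmetric and traceless, Lemmas 5.2 and 5.5 give

$$
|\langle F,Z\Delta'\rangle|\le\|Q\|_F\|(ZAZ^T)^\circ\|_F+\frac Nn\|Z\Delta^2\|_F\|Z\Delta'\|_F\le Cn^2\|\Delta\|_F\|\Delta'\|_F\le Cn^2\rho_\gamma .
$$

Lemmas 5.3–5.5 and (5.2) give the preliminary bound $pw'\le C\sqrt{p\rho_\gamma}$. Since $\nu'\ge p/(2w')$ and $\|G'-pI\|_F\le Cn\sqrt p$, we get $\|H_{\theta'}\|_F\le Cn\sqrt{\rho_\gamma}/p$. Also $\|F\|_F\le Cn\sqrt{p\rho_\gamma}$ by Lemmas 5.2 and 5.5. Hence

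$$
|\langle F,H_{\theta'}ZB'\rangle|\le\|F\|_F\|H_{\theta'}\|_F\|Z\|\|B'\|\le Cn^2\rho_\gamma,
$$

which proves the claim.

Because $\|H_\theta\|\le1$ always, $|X|$ and $|T_0|$ are bounded by a fixed polynomial in $p$ and $\|Z\|_F$. By the Cauchy–Schwarz inequality, their integrals over an event of negligible probability are negligible. Markov's inequality then shows that w.o.p.

$$
|\mathbb E[X\mid\theta]|\le Cn^2\rho_\gamma,\qquad |\mathbb E[T_0\mid\theta]|\le C\sqrt r\,p/n .
$$

Now combine (5.15) with Lemma 5.3, noting that $\sqrt r\,p/n=o(\gamma\rho_\gamma)$ by (5.2). ∎

*Proof of Proposition 5.1.* The upper bounds in (5.3) follow from Lemmas 5.4–5.6. For the lower bound on $pw$, let $c_2$ be the lower constant in Lemma 5.5.

If $\kappa(\mathscr D)/\gamma\ge c_2\rho_\gamma/2$, then Step 3 of the prior and (5.2) give $pw\ge c\gamma\rho_\gamma$.

Otherwise $\|\Delta\|_F^2\ge c_2\rho_\gamma/2$. The constant $C$ in Lemma 5.6 does not depend on $\gamma$, so we may choose $\gamma_0$ with $C\gamma_0\le c_2/4$. Then $T\ge c_2\rho_\gamma/4$, and (5.7) and (5.2) give $pw\ge c\rho_\gamma$. ∎

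### 5.5 The Wishart layer

**Lemma 5.7.** Suppose that $(Y,\theta)$ satisfies (5.3). Under (3.1), we have $\|\Omega-\Omega_0\|_F^2\le C\rho_\gamma$ with probability at least $1-C/p^2$. Every ball of squared radius $c\gamma\rho_\gamma$ has probability at most $C/p$.

*Proof.* Put $k=\nu+p=p/w$. The mean of (3.1) is

$$
\bar\Omega=\Xi^{1/2}\,k\big(\nu I+\Xi^{1/2}Y^TY\Xi^{1/2}\big)^{-1}\,\Xi^{1/2}.
$$

As $\|G\|\le2p$, the middle factor has eigenvalues in $[(1+w)^{-1},(1-w)^{-1}]$. Hence $\bar\Omega$ has eigenvalues in $[c,C]$, and $\|\bar\Omega-\Xi\|_F^2\le Cpw^2$.

We can write $\Omega-\bar\Omega=\bar\Omega^{1/2}J\bar\Omega^{1/2}$, where $J=X^TX/k-I$ and $X$ is a $k\times p$ standard Gaussian matrix. The variable $\|J\|_F^2$ has mean $(p+1)w$. Its gradient is $4XJ/k$, so by (2.1) its variance is at most $Cw^2$. Chebyshev's inequality and (5.3) prove the first claim.

For an independent copy $J'$ we have $E\langle J,J'\rangle^2\le Cw^2$. Thus $\|J-J'\|_F^2\ge pw$ except with probability $C/p^2$. Two independent draws of $\Omega$ therefore both lie in a given ball of squared radius $cpw$ with probability at most $C/p^2$. Taking the square root proves the second claim. ∎

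Theorem 4.1 follows from Proposition 5.1 with $\mu=\Pi_0$, Lemma 5.7 and (5.2). ∎

## 6. Proof of Theorem 4.2

First fix $\Omega_0$, and call $(Y,\theta)$ *bad* if (5.3) fails. Let $\varepsilon_n>0$ be a negligible upper bound on the probability of this event, valid for all $\Omega_0$ and all $\mu$ satisfying (5.1). Put $\delta=p^{-3}$ and $\eta=2p^2\varepsilon_n/\delta$, which is also negligible.

Let $M_0$ be the value of $M$ for $\mu=\Pi_0$. For $\lambda\in\Lambda_{\mathscr D_j}$, define

$$
x_{j\lambda}=\frac{m_{(\xi_j,\lambda)}^\gamma}{jM_0},\qquad x_j=\max_\lambda x_{j\lambda}.
$$

The ordinary posterior weight of $(j,\lambda)$ is proportional to $x_{j\lambda}^{1/\gamma}/|\Lambda_{\mathscr D_j}|$. Since $1/\gamma\ge2$, on the event $\{\sup_jx_j\ge\delta\}$ this weight is at most

$$
p^2\Big(\frac{x_{j\lambda}}{\max\{\delta,x_j\}}\Big)^2. \tag{6.1}
$$

*The normalizing constant.* For fixed $Y$, the variables $jx_j$ are independent and identically distributed, with mean at least one. Thus $\sum_jP(x_j\ge\delta)\ge\delta^{-1}-1$, and $\sup_jx_j<\delta$ has probability at most $e^{1-p^3}$. By Fubini's theorem and Markov's inequality,

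$$
\bar P\big(\sup\nolimits_jx_j<\delta\big)\le1/p \tag{6.2}
$$

outside a set of sequences $(\xi_j)$ of probability at most $pe^{1-p^3}$.

*The bad points.* Let $I_j$ be the indicator of $p^{|\mathscr D_j|/2}\le je^{p/2}$. Since $\int p^{|\mathscr D|}d\Pi_0\le2$, all $I_j$ equal one except with probability $4e^{-p}$. This event does not involve $\Omega_0$. Define

$$
X_j=I_j\,\bar E\sum_\lambda\mathbf 1\{(Y,(\xi_j,\lambda))\text{ is bad}\}\Big(\frac{x_{j\lambda}}{\max\{\delta,x_j\}}\Big)^2 .
$$

Each $X_j$ is a function of $\xi_j$ alone, so these variables are independent. The squared ratio is at most $\min\{1,(x_{j\lambda}/\delta)^2\}$, and $\sum_j\min\{1,(a/j)^2\}\le2a$ for $a>0$. Therefore

$$
\sum_jEX_j\le\frac2\delta\,\bar E\int\sum_\lambda\mathbf 1\{\text{bad}\}\,\frac{m_{(\xi,\lambda)}^\gamma}{M_0}\,d\Pi_0(\xi)\le\eta .
$$

We also need a bound on $X_j$ for every value of $\xi_j$. If $I_j=1$, the measure $\mu$ obtained from $\Pi_0$ by adding an atom of mass $1/j$ at $\xi_j$ satisfies (5.1). Its fractional posterior gives $(\xi_j,\lambda)$ mass at least $p^{-2}x_{j\lambda}/(1+x_j)$. Since

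$$
\Big(\frac{x_{j\lambda}}{\max\{\delta,x_j\}}\Big)^2\le\frac2\delta\cdot\frac{x_{j\lambda}}{1+x_j},
$$

Proposition 5.1 gives $X_j\le\eta$. Consequently $E\exp(\sum_jX_j/\eta)\le e^2$, and

$$
\sum_jX_j\le p^3\eta \tag{6.3}
$$

except with probability $e^{2-p^3}$.

If all $I_j$ equal one and (6.2) and (6.3) hold, then by (6.1) the expected posterior mass of the bad points is at most $1/p+p^5\eta\to0$. Lemma 5.7 then gives (4.2) and (4.3) at this $\Omega_0$.

*Uniformity.* The set $\Theta$ has a $p^{-3}$-net of size $\exp(Cp^2\log p)$. Let $\mathcal X_n$ be the event that all $I_j$ equal one and that (6.2) and (6.3) hold at every point of the net. By a union bound, its probability tends to one.

Moving $\Omega_0$ by at most $p^{-3}$ changes $\bar P$ by at most $C\sqrt n\,p^{-3}$ in total variation, by Pinsker's inequality. It changes $\sqrt{\rho(\Omega_0)}\ge1$ by at most $p^{-3}$. The conclusions therefore extend from the net to all of $\Theta$, with $C_*$ doubled and $c_*$ halved. ∎

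## 7. Discussion: comparison with existing approaches

Both comparisons use the following family. Given $1\le d\le\sqrt p$, put $k=\lfloor p/(2d)\rfloor$ and $m=kd$. Let $A$ be a $d\times d$ array of $k\times k$ permutation matrices. It describes a $d$-regular bipartite graph, so by Marcus, Spielman and Srivastava [15] its entries can be given signs such that $\|A\|\le2\sqrt d$. Let $L$ be the identity matrix with the signed block $aA$ placed in rows $m+1,\dots,2m$ and columns $1,\dots,m$. Put $\Omega_A=LL^T$.

### 7.1 Comparison: credible balls for the DAG-Wishart posterior

Consider the model of [7], with known ordering, edge probability $q$, and the DAG-Wishart distribution of Section 2.2.

**Theorem 7.1.** Under Assumption 2, there is a constant $C_1$ such that the following holds when $q\le p^{-C_1}$. There are matrices $\Omega_0\in\Theta$, Markov to DAGs of degree at most $\sqrt n$ that respect the ordering, for which the smallest ball of posterior mass $1-\beta$, enlarged by any factor $o(n^{1/4})$, has coverage tending to zero.

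The range of $q$ includes the choice made in [7]. These matrices violate the signal size assumption of that paper, so there is no conflict with its selection theorems.

*Proof.* Take $\Omega_0=\Omega_A$ with $d=\lfloor\sqrt n\rfloor$ and $a=n^{-1/2}$. Then $\|\Omega_0-I\|\to0$, and the off-diagonal entries of $\Omega_0^{-1}$ are at most $n^{-1/2}$ in absolute value.

For a set $S$ of predecessors of $i$, let $m_i(S)$ be the marginal likelihood of column $i$ of $Y$ with parent set $S$. Let $f_i(S)$ be the true density of that column given the columns in $S$. Then $\bar E[m_i(S)/f_i(S)]=1$.

The variable $\log(f_i(S)/f_i(\emptyset))$ is the log likelihood ratio of two well-conditioned covariance matrices at squared Frobenius distance at most $2|S|/n$. By Bernstein's inequality for Gaussian quadratic forms, it is at most $C(|S|+x)$ with probability at least $1-e^{-x}$. Take $x=4|S|\log p$, and apply Markov's inequality at the same level to $m_i(S)/f_i(S)$. A union bound shows that, with probability tending to one,

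$$
m_i(S)\le p^{C|S|}f_i(\emptyset)\quad\text{for all }i\text{ and all }S\ne\emptyset .
$$

With probability tending to one, all sample variances also lie in $[1/2,2]$. Restricting $D_{ii}$ to within $1/n$ of the true variance then gives $m_i(\emptyset)\ge cf_i(\emptyset)/n$. For large $C_1$, the posterior odds that $i$ has a parent are thus at most $\sum_{j\ge1}(2qp^{C+2})^j\le p^{-2}$.

So the empty graph has posterior probability tending to one. Given that graph, $\Omega$ is diagonal and each entry has posterior variance $O(1/n)$. The smallest credible ball therefore contains a diagonal matrix and has radius $O(\sqrt{p/(\beta n)})$. But $\Omega_0$ is at distance at least $a\sqrt{md}\ge c\sqrt p\,n^{-1/4}$ from every diagonal matrix. ∎

### 7.2 Comparison: minimax rates

If the truth has at most $d\ge1$ parents per vertex, Corollary 4.3 gives a squared radius $O(dp\log p/n)$. The next bound, which is of a standard type (compare [25]), shows that this order is optimal.

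**Proposition 7.2.** Suppose that Assumption 2 holds and $1\le d\le\min\{\sqrt p,\ n/\log p\}$. For large $n$, every estimator has squared Frobenius error at least $c\,dp\log p/n$, with probability at least $1/2$, at some $\Omega_0\in\Theta$ with at most $d$ parents per vertex. This holds even if $d$ and the ordering are known.

*Proof.* There are $(k!)^{d^2}$ possible supports for $A$, each of size $s=kd^2\ge dp/3$. At most $2^sk^{s/2}$ of them share half of their positions with a given one. Hence we can choose $e^{cs\log p}$ supports, any two of which differ in at least $s$ positions.

Take $a^2=c'\log p/n$ with $c'$ small. The corresponding matrices $\Omega_A$ lie in $\Theta$ and are at squared distance at least $a^2s$ from each other. The Kullback–Leibler divergence of each sampling distribution from that under $I$ is at most $Cna^2s$. Fano's lemma completes the proof. ∎

### 7.3 Scope of the results

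The guarantees concern the Frobenius norm. They do not give coverage for individual entries or for the graph. The prior uses the eigenvalue bound $\epsilon_0$, which we keep fixed, whereas [7] lets it decrease slowly. The constants $\gamma_0$ and $K$ are not optimized, and we make no claim about efficient sampling. We have not shown that the four-step prior of Section 3 is honest with $\gamma=1$; Theorem 4.2 reaches an ordinary posterior by changing its first two steps.
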